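# A Short Proof of Approximate Freeness across a Random Matrix Product Unitary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher-order out-of-time-ordered correlators (OTOCs) test whether a random evolution makes two observables freely independent. Dowling, De Nardis, Heinrich, Turkeshi and Pappalardi found that a staircase of $n$ Haar-random gates with bond dimension $\chi$ reproduces the Haar-averaged OTOCs up to $\mathcal O(n\chi^{-2})$, at any fixed order, for bounded observables supported on the first and last gate. We give a short proof of this result, with a constant that depends only on the order. The proof rests on the conservation of replica moments under a twirl. It needs no Weingarten asymptotics, Möbius functions or multichains of non-crossing partitions. The same recursion proves the form of the subleading correction conjectured by those authors, and a variant recovers their frame potential for large $\chi$ and $n\le\chi^2$.

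## I. Introduction

Haar-random unitaries are the standard reference point for chaotic quantum dynamics, and it is natural to ask how cheaply their statistics can be imitated. For experiments that run only forward in time, circuits of logarithmic depth suffice [2]. Experiments that also reverse the evolution see more. Their basic quantity is the averaged OTOC [3]

$$
\mathcal C^{(k)}_{\mathcal E}:=\mathbb E_{U\sim\mathcal E}\,\langle (A_UB)^k\rangle,\qquad A_U:=U^\dagger AU, \tag{1}
$$

where $\mathcal E$ is an ensemble of unitaries in dimension $D$ and $\langle\cdot\rangle$ is the normalized trace. For the Haar ensemble $\mathbb H$, the operators $A_U$ and $B$ become *freely independent* as $D\to\infty$ [4]. The OTOC then approaches a universal polynomial $\mathcal C^{(k)}_{\rm FP}$ in the separate moments of $A$ and $B$. This structure also underlies recent accounts of designs and of eigenstate thermalization [5, 6].

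Dowling *et al.* [1] showed that freeness arises in a far less entangling ensemble, the *random matrix product unitaries* (RMPUs) $\mathcal R$. These are staircases of $n$ Haar gates on $N$ qudits of dimension $d$, with consecutive gates overlapping on a space of dimension $\chi$. Their derivation writes Eq. (1) as a sum over $2n$ permutations and inserts the asymptotics of the Weingarten function [7]. It then identifies the dominant terms with multichains of non-crossing partitions and collapses these with a Möbius identity. The expansion is taken at fixed $n$. The growth of the error with $n$ is inferred from a separate study of the $\chi^{-2}$ coefficient, whose closed form is conjectured from symbolic computations. We know of no other proof. *Can the cancellation be seen one gate at a time, in a way that also controls the error?*

In this work, we show that it can. Let $A$ and $B$ be Hermitian operators of norm at most one, supported on the first and the last gate respectively. We prove that for every $k$ there is a constant $K_k$ such that

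$$
\boxed{\;\big|\mathcal C^{(k)}_{\mathcal R}-\mathcal C^{(k)}_{\rm FP}\big|\le K_k\frac{n}{\chi^2},\qquad \big|\mathcal C^{(k)}_{\mathcal R}-\mathcal C^{(k)}_{\mathbb H}\big|\le K_k\frac{n}{\chi^2}\;} \tag{2}
$$

for all $n$, $d$ and $\chi$. This is the main result of Ref. [1], Eq. (44) there. Here it holds uniformly in $n$ and with no condition on the traces. Since $n\le N$, a bond dimension $\chi\ge\sqrt{K_kN/\varepsilon}$ gives additive error at most $\varepsilon$.

The idea is that a twirl does not have to be evaluated, because its output is fixed by moments that it conserves. Equating these moments before and after a gate gives a linear equation with nearly the same triangular matrix on both sides. Cancelling that matrix shows that the free cumulants pass through the gate unchanged, up to $\mathcal O(\chi^{-2})$. The whole proof consists of Sec. II and Eqs. (9)–(12). The rest of the paper derives the further results in Table I.

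| Quantity | Proved here | Conditions | In Ref. [1] |
|---|---|---|---|
| Average OTOC | Error $\mathcal O(n\chi^{-2})$, Eq. (2) | All $n,d,\chi$ | Expansion at fixed $n$ |
| Cost of relative accuracy when $\mathcal C^{(k)}_{\rm FP}=0$ | Exponential $\chi$, Eq. (14) | Fixed $d,A,B$ with $\langle A^k\rangle\langle B^k\rangle\neq0$; $\chi$ nondecreasing in $N$ | Argued for traceless observables from the error term |
| Subleading correction | Eq. (15) | Large $\chi$, $n\le\chi^2$ | Conjectured |
| Frame potential | Eq. (17) | Large $\chi$, $n\le\chi^2$ | Expansion at fixed $n$ |

*Table I. Results at fixed $k$. In the first three rows, $A$ and $B$ are supported on the first and last gate.*

The tools have clear precedents. The coordinates we use for a twirled operator are the matricial cumulants of Capitaine and Casalis [8]; see also Ref. [9]. Controlling such coordinates through the triangular limit of a rescaled Gram matrix is an argument found in the work of Gabriel [10]. Replica transfer matrices have been used for random matrix product states [11] and for the Pauli spectrum of RMPUs [12]. Closest in spirit, Fritzsch and Claeys [13] obtain free cumulants as leading eigenvectors of a transfer matrix, for a different circuit and an infinite bath, starting from the multichain sum. Our contribution is the moment-matching recursion at finite $\chi$, Eq. (9), and the estimates drawn from it.

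## II. From Permutations to Free Cumulants

This section fixes notation and records three elementary facts about replicas. Unless stated otherwise, constants in $\mathcal O(\cdot)$ depend only on $k$. Vectors indexed by the symmetric group $S_k$ carry the Euclidean norm, and matrices carry the operator norm.

### A. Free Independence

Let $e\in S_k$ be the identity, let $\gamma=(12\dots k)$, and let $\#(\pi)$ be the number of cycles of $\pi$. The Cayley distance is $\ell(\sigma,\pi)=k-\#(\sigma^{-1}\pi)$, and we write $|\pi|=\ell(e,\pi)$. Define

$$
g(\pi,\sigma):=\tfrac12\big(|\sigma|+\ell(\sigma,\pi)-|\pi|\big). \tag{3}
$$

This is non-negative by the triangle inequality. It is an integer because the sign $(-1)^{|\pi|}$ is multiplicative. We write $\sigma\le\pi$ when $g(\pi,\sigma)=0$. In that case either $\sigma=\pi$ or $|\sigma|<|\pi|$.

Let $\langle A\rangle_\pi$ be the product, over the cycles of $\pi$, of the moments $\langle A^{s}\rangle$ with $s$ the cycle length. The cumulants $\kappa_\sigma(A)$ are defined, recursively in $|\pi|$, by

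$$
\langle A\rangle_\pi=\sum_{\sigma\le\pi}\kappa_\sigma(A), \tag{4}
$$

and the free value of the OTOC is

$$
\mathcal C^{(k)}_{\rm FP}:=\sum_{\sigma\le\gamma}\kappa_\sigma(A)\,\langle B\rangle_{\sigma^{-1}\gamma}. \tag{5}
$$

These are the usual definitions, written with permutations. The $\sigma\le\gamma$ form the lattice of non-crossing partitions. On this lattice the $\kappa_\sigma$ are the free cumulants, which factorize over cycles, and $\sigma\mapsto\sigma^{-1}\gamma$ is the Kreweras complement, an order-reversing bijection [14, 15]. The proof of Eq. (2) uses only the definitions (4) and (5).

### B. Replica Moments and the Twirl

Take $k$ replicas of a space of dimension $x$, and let $T_\pi|i_1,\dots,i_k\rangle=|i_{\pi^{-1}(1)},\dots,i_{\pi^{-1}(k)}\rangle$. Define rescaled permutation operators, and the *moments* of a replica operator $X$, by

$$
\hat T_\sigma:=x^{-|\sigma|}\,T_\sigma,\qquad \varphi_\pi(X):=x^{-\#(\pi)}\operatorname{tr}[X\,T_\pi^{-1}]. \tag{6}
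$$

Thus $\varphi_\pi(A^{\otimes k})=\langle A\rangle_\pi$. We need the following facts.

**(i)** On a system of several qudits, $\hat T_\sigma$ and $\varphi_\pi$ are the tensor products of their single-qudit versions. Since $\varphi_\pi(\mathbb 1)=1$, appending a qudit that carries the identity changes no moment.

**(ii)** We have $\varphi_\pi(\hat T_\sigma B^{\otimes k})=x^{-2g(\pi,\sigma)}\langle B\rangle_{\sigma^{-1}\pi}$. Indeed, $\operatorname{tr}[T_\sigma B^{\otimes k}T_\pi^{-1}]=x^{\#(\sigma^{-1}\pi)}\langle B\rangle_{\sigma^{-1}\pi}$, and the powers of $x$ combine as in Eq. (3).

**(iii)** The Haar twirl $\Phi(X)=\mathbb E_V[(V^\dagger)^{\otimes k}XV^{\otimes k}]$ changes no moment, because $T_\pi$ commutes with $V^{\otimes k}$. Its output commutes with every $V^{\otimes k}$, so by Schur–Weyl duality it is a linear combination of the $\hat T_\sigma$.

### C. Asymptotics of the Moment Matrix

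Introduce the $k!\times k!$ matrices

$$
(Z_x)_{\pi\sigma}:=x^{-2g(\pi,\sigma)},\qquad \Gamma_x:=\operatorname{diag}_\sigma\big(x^{-2g(\gamma,\sigma)}\big). \tag{7}
$$

By (ii) with $B=\mathbb 1$, the operator $\sum_\sigma c_\sigma\hat T_\sigma$ has moment vector $Z_xc$.

The limit $\Gamma_\infty$ is the projector onto the coordinates $\sigma\le\gamma$. The limit $Z_\infty$ has entry one if $\sigma\le\pi$ and zero otherwise. When permutations are listed by increasing $|\pi|$, it is triangular with unit diagonal, and hence invertible. Since $g$ is an integer, there is an $x_0=x_0(k)$ such that for $x\ge x_0$,

$$
\Gamma_x=\Gamma_\infty+\mathcal O(x^{-2}),\qquad Z_x^{\pm1}=Z_\infty^{\pm1}+\mathcal O(x^{-2}). \tag{8}
$$

Finally, set $m_\pi:=\langle A\rangle_\pi$ and $u_\sigma:=\langle B\rangle_{\sigma^{-1}\gamma}$. All entries of $m$ and $u$ have modulus at most one. Equations (4) and (5) now read $\kappa=Z_\infty^{-1}m$ and $\mathcal C^{(k)}_{\rm FP}=u^{\mathsf T}\Gamma_\infty\kappa$.

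## III. Random Matrix Product Unitaries

Consider $N$ qudits of dimension $d\ge2$. Fix $r<N$, and set

$$
\chi=d^r,\qquad q=d\chi,\qquad n=N-r,\qquad D=d^N=\chi d^n .
$$

An RMPU is a product $U=U_1U_2\cdots U_n$ of independent Haar unitaries, where $U_j$ acts on the $q$-dimensional space of qudits $j,\dots,j+r$. As in Ref. [1], $A$ is supported on the qudits of $U_1$ and $B$ on those of $U_n$. In $A_U=U^\dagger AU$, the gate $U_1$ acts on $A$ first.

### A. Asymptotic Expression for OTOCs

We now prove Eq. (2). In replica form,

$$
\mathcal C^{(k)}_{\mathcal R}=\varphi_\gamma\big(\mathbb E[A_U^{\otimes k}]\,B^{\otimes k}\big),
$$

and $\mathbb E[A_U^{\otimes k}]$ is obtained from $A^{\otimes k}$ by applying the $n$ twirls in order. For $j<n$, qudit $j$ is touched neither by the gates after $U_j$ nor by $B$. By (i), we may remove this qudit before the next twirl, by applying its factor of $\varphi_\gamma$.

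Just after the $j$-th twirl we are therefore left with an operator on the replicas of qudits $j,\dots,j+r$. By (iii), it has the form $\sum_\sigma c^{(j)}_\sigma\hat T_\sigma$, and its moment vector is $Z_qc^{(j)}$. For $j=1$ this vector equals $m$.

By (i) and (ii), removing qudit $j$ multiplies $c^{(j)}$ by $\Gamma_d$ and lowers the dimension to $\chi$. The moment vector becomes $Z_\chi\Gamma_dc^{(j)}$. We then append the identity on the next qudit and twirl, and *neither operation changes any moment*. After the last gate, (ii) evaluates the OTOC. Altogether we have the exact relations

$$
Z_q\,c^{(1)}=m,\qquad Z_q\,c^{(j+1)}=Z_\chi\,\Gamma_d\,c^{(j)},\qquad \mathcal C^{(k)}_{\mathcal R}=u^{\mathsf T}\Gamma_q\,c^{(n)} . \tag{9}
$$

We may assume that $\chi\ge x_0$ and $n\le\chi^2$. Otherwise $n\chi^{-2}$ is bounded below by a positive constant, and Eq. (2) holds because all three correlators are $\mathcal O(1)$. Solving Eq. (9) gives

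$$
\mathcal C^{(k)}_{\mathcal R}=u^{\mathsf T}\,\Gamma_q\,(R\,\Gamma_d)^{n-1}Z_q^{-1}m,\qquad R:=Z_q^{-1}Z_\chi . \tag{10}
$$

By Eq. (8), $\|R-\mathbb 1\|=\mathcal O(\chi^{-2})$. Write $R\Gamma_d=\Gamma_d+(R-\mathbb 1)\Gamma_d$ and expand the power. Since $\|\Gamma_d\|=1$ and $n\le\chi^2$,

$$
\big\|(R\Gamma_d)^{n-1}-\Gamma_d^{\,n-1}\big\|\le\big(1+\|R-\mathbb 1\|\big)^{n-1}-1=\mathcal O(n\chi^{-2}). \tag{11}
$$

Equation (8) also lets us replace $\Gamma_q$ by $\Gamma_\infty$ and $Z_q^{-1}m$ by $\kappa$, at a cost $\mathcal O(q^{-2})$. As $\Gamma_\infty\Gamma_d=\Gamma_\infty$, we conclude that

$$
\mathcal C^{(k)}_{\mathcal R}=u^{\mathsf T}\Gamma_\infty\Gamma_d^{\,n-1}\kappa+\mathcal O(n\chi^{-2})=\mathcal C^{(k)}_{\rm FP}+\mathcal O(n\chi^{-2}). \tag{12}
$$

The Haar ensemble is the case of a single gate of dimension $D$, so $\mathcal C^{(k)}_{\mathbb H}=u^{\mathsf T}\Gamma_DZ_D^{-1}m=\mathcal C^{(k)}_{\rm FP}+\mathcal O(D^{-2})$. Since $D\ge\chi$, both bounds in Eq. (2) follow. ∎

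The rate cannot be improved in general. For $k=2$ we have $\Gamma_x=\mathbb 1$, and the rows of $Z_x$ are $(1,x^{-2})$ and $(1,1)$. Equation (9) then conserves $c_e+c_\gamma=\langle A^2\rangle$ and multiplies $c_\gamma$ by $(1-\chi^{-2})/(1-q^{-2})$ at each step. With $\kappa_2(A)=\langle A^2\rangle-\langle A\rangle^2$, this gives, for every $\chi$,

$$
\mathcal C^{(2)}_{\mathcal R}=\langle A^2\rangle\langle B^2\rangle-\lambda_n\,\kappa_2(A)\kappa_2(B),\qquad \lambda_n=\frac{(1-\chi^{-2})^{n-1}}{(1-q^{-2})^{n}} . \tag{13}
$$

The free value corresponds to $\lambda_n=1$, and $1-\lambda_n$ is of order $n\chi^{-2}$ for $2\le n\ll\chi^2$.

We next spell out the consequences for particular classes of observables.

#### 1. Finite-trace Observables

If $|\mathcal C^{(k)}_{\rm FP}|\ge\delta>0$, then $|\mathcal C^{(k)}_{\mathbb H}|\ge\delta/2$ for large $D$, and Eq. (2) gives a *relative* error $\mathcal O(\delta^{-1}N\chi^{-2})$. For positive semidefinite observables, nonzero normalized traces are enough. Indeed, two applications of Jensen's inequality give

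$$
\mathcal C^{(k)}_{\mathbb H}\ge\mathbb E\big[\langle A_UB\rangle^k\big]\ge(\langle A\rangle\langle B\rangle)^k .
$$

Reference [1] assumes nonzero traces in order to ensure $\mathcal C^{(k)}_{\rm FP}\neq0$. For indefinite observables, the latter has to be assumed directly. Take $k=d=3$, let $B$ be a rank-one projector on one qudit, and let $A=\operatorname{diag}(2,-1,-1)+a\mathbb 1$, up to normalization. Then $\mathcal C^{(3)}_{\rm FP}=(2+18a+9a^3)/27$ vanishes at some real $a\ne0$. At that point both traces are nonzero, and so is $\langle A^3\rangle=2+6a+a^3$. This pair therefore obeys the exponential lower bound (14) below.

#### 2. Near Observables

Suppose instead that $B$ acts on the single qudit $M<n$. The gates $U_{M+1},\dots,U_n$ commute with $B$ and cancel in the trace. Equation (2) then holds with $M$ in place of $n$.

#### 3. Traceless Observables

For $\sigma\le\gamma$, the permutations $\sigma$ and $\sigma^{-1}\gamma$ have $k+1$ cycles in total, so one of them has a fixed point. If $A$ and $B$ are traceless, every term of Eq. (5) therefore vanishes, and $\mathcal C^{(k)}_{\mathbb H}=\mathcal O(D^{-2})$. The additive bound (2) still holds, but relative accuracy is expensive, as argued in Ref. [1].

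To state this precisely, fix $d$, $k$ and observables on a fixed number of qudits at the two ends of the chain. Assume that $\mathcal C^{(k)}_{\rm FP}=0$ and $\langle A^k\rangle\langle B^k\rangle\ne0$, and let $\chi$ be nondecreasing in $N$. In App. A we deduce from Eq. (10) that if the relative error stays bounded as $N\to\infty$, then

$$
\chi\ge d^{\eta N}\quad\text{for some }\eta>0\text{ and all large }N. \tag{14}
$$

The condition on the $k$-th moments is automatic for even $k$ and nonzero observables. It cannot simply be dropped: for a Pauli operator $A$ and odd $k$, both averages vanish, because $A$ is unitarily conjugate to $-A$.

### B. Subleading Corrections

Keeping one more order in Eq. (10) gives, for $\chi\ge x_0$ and $n\le\chi^2$,

$$
\mathcal C^{(k)}_{\mathcal R}=\mathcal C^{(k)}_{\rm FP}+\frac1{\chi^2}\left[\Big(\frac n{d^2}-(n-1)\Big)a_k+\frac{b_k}{d^{2n}}\right]+\mathcal O(n^2\chi^{-4}). \tag{15}
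$$

Here $a_k$ and $b_k$ depend only on $k$ and the moments of $A$ and $B$. This is the form conjectured in Eq. (59) of Ref. [1]. The calculation is in App. B, where we also prove that $a_k=0$ for traceless $A,B$ and all $k\ge3$. Subtracting the single-gate case gives

$$
\mathcal C^{(k)}_{\mathcal R}-\mathcal C^{(k)}_{\mathbb H}=-\frac{a_k\,\theta_n}{\chi^2}+\mathcal O(n^2\chi^{-4}),\qquad \theta_n:=n-1-\frac n{d^2}+\frac1{d^{2n}} . \tag{16}
$$

For traceless observables and $k\ge3$, the additive error thus improves to $\mathcal O(n^2\chi^{-4})$.

### C. Frame Potential

Removing one qudit at a time also evaluates the frame potential $\mathcal F^{(k)}_{\mathcal R}=\mathbb E\,|\operatorname{tr}[V^\dagger U]|^{2k}$, where $U$ and $V$ are independent RMPUs. For $\chi$ larger than a constant depending on $k$, and $n\le\chi^2$, we show in App. C that

$$
\mathcal F^{(k)}_{\mathcal R}=k!\left[1+\binom k2\frac{\theta_n}{\chi^2}+\mathcal O\big(n\chi^{-3}+n^2\chi^{-4}\big)\right]. \tag{17}
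$$

This is the expansion of Ref. [1], with the dependence of the remainder on $n$ made explicit. The same factor $\theta_n$ governs Eqs. (16) and (17).

## IV. Discussion

Freeness across the staircase comes from two facts. Removing a qudit leaves the non-crossing coefficients untouched and damps the others. Appending a qudit and twirling conserves all moments, and so moves the coefficients by only $\mathcal O(\chi^{-2})$.

This also explains the cancellations in Ref. [1]. Up to diagonal rescalings, $Z_q^{-1}$ is the Weingarten matrix, and the entries of $Z_\infty^{-1}$ are values of the Möbius function. The multichain sum appears when a product of factors $Z_\infty^{-1}Z_\infty$ is written out entry by entry. Our proof needs no entry of either inverse. Because the cancellation happens at each gate, one norm estimate controls all orders in $1/\chi$. That control is what the regime $\chi=\operatorname{poly}(N)$ requires, since $n$ then grows with $\chi$.

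We have not tracked the growth of $K_k$ with $k$, and we have not revisited the non-local observables or the two-floor geometry discussed in Ref. [1]. It would be interesting to know whether $K_k$ can be taken polynomial in $k$.

## Appendix A: Lower Bound on the Bond Dimension

We prove Eq. (14). Constants in this appendix may also depend on $d$, $A$ and $B$. Set $L=\langle A^k\rangle\langle B^k\rangle\neq0$, and let $f(n)$ be the value of $\mathcal C^{(k)}_{\mathcal R}$ for $n$ gates at fixed $\chi$.

We first show that $f(n)\to L$ as $n\to\infty$. Averaging over $U_1$ gives $\mathbb E\langle A_U^sB^s\rangle=\langle A^s\rangle\langle B^s\rangle$ for every $s$. With $\|X\|_2^2=\langle X^\dagger X\rangle$, Eq. (13) therefore implies

$$
\mathbb E\,\|[A_U,B]\|_2^2=2\lambda_n\,\kappa_2(A)\kappa_2(B)\longrightarrow0 .
$$

Reordering $(A_UB)^k$ into $A_U^kB^k$ changes its normalized trace by at most $\binom k2\|[A_U,B]\|_2$, and the limit follows.

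Next, take $\chi\ge x_0$ and factor $\det(z-R\Gamma_d)=(z-1)^tp(z)$, where $p(z)=\sum_jp_jz^j$ and $p(1)\ne0$. By Eq. (10) and the Cayley–Hamilton theorem, the $t$-th finite difference of $n\mapsto\sum_jp_jf(n+j)$ vanishes. This sequence is thus a polynomial in $n$. It converges, so it is constant:

$$
\sum_jp_j\,f(n+j)=p(1)\,L\qquad\text{for all }n\ge1 .
$$

The $p_j$ are bounded, because $p$ is monic and its roots have modulus at most $\|R\Gamma_d\|=\mathcal O(1)$. The number $p(1)$ is a nonzero Taylor coefficient of $\det(z-R\Gamma_d)$ at $z=1$. These finitely many coefficients are rational functions of $\chi$. Each is either identically zero or, for large $\chi$, bounded below in modulus by a power of $\chi$. Hence there is an $\alpha>0$ such that

$$
\max_{0\le j\le k!}|f(n+j)|\ge\chi^{-\alpha}\qquad\text{for all }n\ge1\text{ and all large }\chi. \tag{A1}
$$

Now suppose that the relative error is bounded, so that $\mathcal C^{(k)}_{\mathcal R}=\mathcal O(d^{-2N})$. Then $r(N)\to\infty$, since otherwise $r$ is eventually constant and $\mathcal C^{(k)}_{\mathcal R}\to L$. Choose $0<\eta<\min\{1/\alpha,\,1/(2\cdot k!)\}$.

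If $r(N)<\eta N$ for a large $N$, then $r$ takes at most $\eta N+1$ values on $[N/2,N]$. Being monotone, it is constant on $k!+1$ consecutive sizes in this interval. At one of them, Eq. (A1) gives

$$
d^{-\alpha\eta N}\le|\mathcal C^{(k)}_{\mathcal R}|=\mathcal O(d^{-N}).
$$

This is impossible for large $N$, which proves Eq. (14). ∎

## Appendix B: Calculation of the Subleading Correction

Put $\epsilon=\chi^{-2}$ and $y=d^{-2}$. Let $Z'$ be the matrix with entry one where $g(\pi,\sigma)=1$ and zero elsewhere, and set $Y=Z_\infty^{-1}Z'$. Let $P_i$ project onto the coordinates with $g(\gamma,\sigma)=i$, so that $\Gamma_d=\sum_iy^iP_i$. Up to $\mathcal O(\epsilon^2)$,

$$
\Gamma_q=P_0+y\epsilon P_1,\qquad R=\mathbb 1+(1-y)\epsilon Y,\qquad Z_q^{-1}m=\kappa-y\epsilon Y\kappa .
$$

Insert these in Eq. (10). As in Eq. (11), the terms beyond first order sum to $\mathcal O(n^2\epsilon^2)$ when $n\epsilon\le1$. The coefficient of $\epsilon$ is

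$$
y^n\,u^{\mathsf T}P_1\kappa-y\,u^{\mathsf T}P_0Y\kappa+(1-y)\sum_{j=1}^{n-1}u^{\mathsf T}P_0Y\,\Gamma_d^{\,j}\kappa . \tag{B1}
$$

The triangle inequality gives

$$
g(\gamma,\sigma)\le g(\gamma,\pi)+g(\pi,\sigma). \tag{B2}
$$

Define $h_\pi=\kappa_{\pi^{-1}\gamma}(B)$ for $\pi\le\gamma$, and $h_\pi=0$ otherwise. Then $h^{\mathsf T}Z_\infty=u^{\mathsf T}P_0$. At a coordinate $\sigma\le\gamma$ this is Eq. (4) for $B$, because the Kreweras complement reverses the order. At the other coordinates both sides vanish, by Eq. (B2). Hence $u^{\mathsf T}P_0Y=h^{\mathsf T}Z'$.

Let $\beta_i=h^{\mathsf T}Z'P_i\kappa$. By Eq. (B2), $\beta_i=0$ for $i\ge2$. Summing the geometric series turns Eq. (B1) into

$$
(n-1-ny)\,\beta_0+y^n\big(u^{\mathsf T}P_1\kappa-\beta_1\big).
$$

This proves Eq. (15), with $a_k=-\beta_0$ and $b_k=u^{\mathsf T}P_1\kappa-\beta_1$.

Now let $A$ and $B$ be traceless. The number $\beta_0$ is the sum of $\kappa_\sigma(A)\kappa_\rho(B)$ over all $\sigma,\pi\le\gamma$ with $g(\pi,\sigma)=1$, where $\rho=\pi^{-1}\gamma$. Since $|\pi|=k-1-|\rho|$, the constraint reads

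$$
|\sigma|+\ell(\sigma,\pi)+|\rho|=k+1,\qquad\text{with }\ \ell(\sigma,\pi)\ge1 .
$$

In a nonzero term, neither $\sigma$ nor $\rho$ has a fixed point, so $|\sigma|,|\rho|\ge k/2$. Equality must then hold in all three inequalities. Thus $k$ is even, $\sigma$ and $\rho$ are non-crossing pairings, and $\sigma^{-1}\pi=\sigma\gamma\rho$ is a transposition.

Each pair of a non-crossing pairing encloses an even number of points. So $\sigma$ and $\rho$ exchange odd and even labels, as does $\gamma$. Their product therefore has no fixed point, which for a transposition forces $k=2$. Hence $a_k=0$ for $k\ge3$. ∎

## Appendix C: Calculation of the Frame Potential

Tracing out the qudits in order gives $\operatorname{tr}[V^\dagger U]=\operatorname{tr}W_n$, where

$$
W_0=\mathbb 1_\chi,\qquad W_j=\operatorname{tr}_j\big[V_j^\dagger(W_{j-1}\otimes\mathbb 1_d)U_j\big].
$$

Let $|\pi\rangle$ be the vectorization of $T_\pi$, normalized to unit length. These vectors factorize over qudits, and in dimension $x$ their Gram matrix is $(G_x)_{\pi\sigma}=x^{-\ell(\pi,\sigma)}$. By Schur–Weyl duality, $\mathbb E[(U_j\otimes\bar U_j)^{\otimes k}]$ is the orthogonal projector onto their span,

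$$
\Pi=\sum_{\pi,\sigma}(G_q^{-1})_{\pi\sigma}|\pi\rangle\langle\sigma| .
$$

The averages $\Omega_j=\mathbb E[(W_j\otimes\bar W_j)^{\otimes k}]$ therefore obey $\Omega_j=\operatorname{tr}_j[\Pi(\Omega_{j-1}\otimes\mathbb 1)\Pi]$. Set $(Q_j)_{\pi\sigma}=\langle\pi|\Omega_j|\sigma\rangle$, and write $\circ$ for the entrywise product. Then

$$
Q_0=G_\chi,\qquad Q_j=G_\chi\Big(G_d\circ\big[G_q^{-1}(G_d\circ Q_{j-1})G_q^{-1}\big]\Big)G_\chi,\qquad \mathcal F^{(k)}_{\mathcal R}=\operatorname{tr}[G_\chi^{-1}Q_n].
$$

The entries of all these matrices depend only on the conjugacy class of $\pi^{-1}\sigma$. Such matrices commute with each other and have constant diagonal. It suffices to follow the column indexed by $e$, on which $G_d\,\circ$ acts as $\Lambda=\operatorname{diag}(d^{-|\pi|})$. Each step multiplies this column by $G_\chi^2\Lambda G_q^{-2}\Lambda$, so

$$
\mathcal F^{(k)}_{\mathcal R}=k!\,(H^n)_{ee},\qquad H=S^{\mathsf T}S,\qquad S=G_q^{-1}\Lambda G_\chi . \tag{C1}
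$$

The matrices $\Lambda G_\chi$ and $G_q$ have the same column $e$, so $S$ fixes the basis vector $e$. Hence $H_{ee}=1$ exactly, and $v_\sigma:=H_{e\sigma}=S_{e\sigma}$ for $\sigma\ne e$. Let $H'$ be the block of $H$ on the indices different from $e$.

We have $G_x=\mathbb 1+J/x+\mathcal O(x^{-2})$, where $J_{\pi\sigma}$ is the indicator of $\ell(\pi,\sigma)=1$. On the indices different from $e$, this gives

$$
v_\sigma=\frac{1-d^{-2}}{\chi}\,J_{e\sigma}+\mathcal O(\chi^{-2}),\qquad H'=\Lambda^2+\mathcal O(\chi^{-1}).
$$

In particular $\|H'\|\le1/2$ for large $\chi$, and

$$
w_j:=v^{\mathsf T}(H')^jv=\binom k2\frac{(1-d^{-2})^2}{\chi^2d^{2j}}+\mathcal O\big((j+1)2^{-j}\chi^{-3}\big).
$$

Expand $(H^n)_{ee}$ as a sum over paths of length $n$ from $e$ to $e$. The constant path has weight one. The excursions from $e$ of length $j+2$ have total weight $w_j$, and can start at $n-1-j$ positions. Paths with $s$ excursions contribute at most $\binom ns(\sum_j|w_j|)^s$, so those with $s\ge2$ sum to $\mathcal O(n^2\chi^{-4})$ when $n\le\chi^2$. Thus

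$$
(H^n)_{ee}=1+\sum_{j=0}^{n-2}(n-1-j)\,w_j+\mathcal O(n^2\chi^{-4}).
$$

Since $(1-d^{-2})^2\sum_{j=0}^{n-2}(n-1-j)d^{-2j}=\theta_n$, Eq. (17) follows. ∎
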